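\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{algorithm}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Extra Principal Components Replace Window Selection in FAR Models with Structural Instabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When factor loadings change over time, a panel can have more large principal components than factors. This paper shows that the extra components do the work of a rolling window. Suppose the target is no more unstable than the panel and the idiosyncratic errors are serially independent. The loss of a factor-augmented regression (FAR) on all components above the noise level is then controlled by the loss of the best weighting of dates with known factors. The window depends only on the dimensions of the panel, and the loadings may drift, follow random walks or break. For loadings of any smoothness $s$, the same forecast attains the optimal rate $1/N+T^{-2s/(2s+1)}$. Under a rank condition, $(p+1)r$ components of an $r$-factor panel act as a local polynomial regression of order $p$, even when the coefficients are unrelated to the loadings. A shrunken version is asymptotically as accurate as the Kalman filter on the true factors.
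\end{abstract}

\section{Introduction}

Diffusion index forecasts compress a large panel into a few principal components and regress the target on them (Stock and Watson, 2002). The theory of these factor-augmented regressions (FAR) is well developed for constant parameters (Bai and Ng, 2002, 2006). Neglected instability can be costly (Massacci and Kapetanios, 2021), and the usual remedy is to discard old observations. Pesaran and Timmermann (2007) and Inoue, Jin, and Rossi (2017) study how many to keep when the regressors are observed.

Djogbenou (2026) takes up the problem for $r$ latent factors with smoothly varying loadings and coefficients. With $N$ series, $T$ dates and a window of $R$ dates, that paper bounds the forecast loss by $O_P(1/R+1/N+R^2/T^2)$, which is at best of order $1/N+T^{-2/3}$. It selects $R$ through a local linear pilot regression on estimates of $f_t$ and $(t/T-1)f_t$. Its theory holds the number of components at $r$ and leaves a changing number for future work.

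The second regressor of that pilot is already present in the panel. If the loading matrix $\Lambda(\cdot)$ is smooth, then
\[
\Lambda(t/T)f_t=\Lambda(1)f_t+\Lambda'(1)\,(t/T-1)f_t+\cdots,
\]
so $(t/T-1)f_t$ is itself a weak factor. It is known that instability inflates the apparent number of factors. Breitung and Eickmeier (2011) show that a break can be absorbed by enlarging the factor space, and Bates, Plagborg-M{\o}ller, Stock, and Watson (2013) document the effect of instability on the estimated number of factors. The extra components are often regarded as spurious (Yamamoto, 2013). We ask the opposite question. If the forecaster keeps them, is there still a window to select?

For a target that is no more unstable than the panel, we find that a fixed window suffices. Take the last $\min(\lfloor N/2\rfloor,T)$ dates and keep every component above the noise level. Theorem 1 bounds the loss of the least-squares forecast by the loss of the best linear filter for the panel, evaluated at the forecast origin and on average over the window. It requires no smoothness, rank or eigenvalue gap condition. For twice differentiable loadings, the rate is $1/N+T^{-4/5}$. Theorem 2 treats smooth coefficients that are unrelated to the loadings. It shows that the extra components perform a local polynomial regression, and it gives the exact bias. Theorem 3 gives a lower bound for every panel and shows that shrinking the components achieves the optimal constant. In a random-walk design, the resulting feasible forecast has strictly smaller risk than the best rolling window with observed factors.

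The closest earlier idea is in Feng (2023). In a nonlinear factor model, Feng forms neighborhoods by matching and uses higher-order local components as a local polynomial basis. The neighborhood size and a fixed number of components are tuning parameters there. Barthelm\'e and Usevich (2021) describe the noise-free counterpart, in which eigenvectors of smooth kernel matrices become orthogonal polynomials. Our Theorems 1 and 3 need no neighborhood tuned to the instability and let the number of components diverge. Liao, Tong, Wang, and Xiu (2026) prove that boundedly many extra components are harmless noise when the loadings are constant. Agarwal, Shah, Shen, and Song (2021) bound the average prediction error of principal component regression for approximately low-rank panels. An average does not control the error at the last date, which is the one a forecaster needs. Reading such forecasts as weights on dates follows Shen, Ding, Sekhon, and Yu (2023); see also Carriero, Huber, and Pettenuzzo (2026).

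Our assumptions on the parameter paths in Theorem 1 allow much more than smooth change, but in other respects we assume more than Djogbenou (2026). The idiosyncratic errors are serially independent, there are no separate observed regressors, and Theorems 1 and 3 treat the factors as strictly exogenous.

Section 2 sets up the model and the benchmark. Section 3 states the results, Section 4 works out two designs, and Section 5 concludes. Appendix A has the proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $c,C$ for positive constants. Limits are taken as $N,T\to\infty$, and w.p.a.1 means with probability approaching one.

\section{Settings and Framework}

The target and the $N$-vector of predictors follow
\begin{equation}
y_{t+h}=\alpha_t^\top f_t+\varepsilon_{t+h},\qquad x_t=\Lambda_t f_t+e_t .
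\end{equation}
The horizon $h$ and the dimension $r$ of $f_t$ are fixed. The coefficients $\alpha_t$ and the rows $\lambda_{it}^\top$ of $\Lambda_t$ may be random and may depend on $N$ and $T$. The factors need not be centered, so a constant that loads on the panel can be counted among them. Data are available up to date $T$.

The window consists of the last $R$ dates. Throughout, $R$ is nonrandom, $R\le\min(N,T)$ and $R\to\infty$. Vectors in $\mathbb R^R$ are indexed by these dates, $\iota_t$ is the unit vector of date $t$, and $\mathbf 1$ is the vector of ones. Let $X=M+E$ be the $N\times R$ matrices with columns $x_t$, $m_t=\Lambda_tf_t$ and $e_t$, and put $K=M^\top M/N$. Let $J$ be the set of the last $h$ dates. The vector $\mu$ has entries $\mu_t=\alpha_t^\top f_t$. The vectors $y$ and $\varepsilon$ have entries $y_{t+h}$ and $\varepsilon_{t+h}$ for $t\notin J$, and zeros for $t\in J$.

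Let $d_1\ge\dots\ge d_R$ be the singular values of $X$, with right singular vectors $v_1,\dots,v_R$. The first $k$ principal components are $\sqrt R\,v_1,\dots,\sqrt R\,v_k$. Regress $y_{t+h}$ on them over the dates $t\notin J$, and call the fitted value at date $T$ the forecast $\hat y(R,k)$. Its loss is
\[
C^0_{NT}(R,k)=\big(\hat y(R,k)-\mu_T\big)^2 .
\]
For $k=r$, this is the infeasible loss that window selection seeks to minimize.

Rolling windows, post-break samples, exponential discounting, local polynomials and the Kalman filter all estimate a conditional mean by a weighted sum over dates. If weights $\omega$ are applied to each series in the panel and the noise has unit variance, the average mean squared error at date $t$ is $\|\omega\|^2+N^{-1}\|m_t-M\omega\|^2$. Our benchmark is its smallest value,
\begin{equation}\label{ell}
\ell_t=\min_{\omega\in\mathbb R^R}\Big\{\|\omega\|^2+\frac1N\|m_t-M\omega\|^2\Big\}=\big[K(K+I)^{-1}\big]_{tt}.
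\end{equation}
The minimizing weights may use the true factors and loadings, so $\ell_t$ is below the loss of all these schemes, however they are tuned within the window. It is a ridge leverage score in the sense of Alaoui and Mahoney (2015). Define
\[
\bar\ell=\frac1R\sum_t\ell_t,\qquad \ell_{NT}=\sum_{t\in J}\ell_t+\bar\ell .
\]

\section{Main Results}

Let $\GG$ be the $\sigma$-field generated by the loadings and the factors at all dates.

\begin{assumption}(Idiosyncratic errors)
\begin{description}
\item[(a)] The $e_t$ are i.i.d.\ over $t$, with mean zero and covariance $\Sigma_e$, where $\|\Sigma_e\|\le C$. They are independent of the collection of all loadings, coefficients, factors and regression errors.
\item[(b)] For constants $\gamma_0>0$ and $\theta<1$, $\|E\|\le\theta\sqrt{\gamma_0N}$ w.p.a.1.
\end{description}
\end{assumption}

\begin{assumption}(The target is no more unstable than the panel) W.p.a.1,
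\begin{description}
\item[(a)] $\EE(\mu\mu^\top\mid\GG)\preceq CK$;
\item[(b)] $\EE(\varepsilon\varepsilon^\top\mid\GG)\preceq CI$.
\end{description}
\end{assumption}

\begin{assumption}(Factors) The process $f_t$ is stationary, ergodic and independent of the loadings. Its law does not depend on $(N,T)$, and $\EE(f_tf_t^\top)=I_r$.
\end{assumption}

Assumption 1 allows cross-sectional correlation and heteroskedasticity. Part (b) holds for Gaussian errors because $R\le N$. Assumption 2 (b) is the exogeneity condition. Assumption 2 (a) holds in each of the following cases.
\begin{enumerate}
\item[(i)] The target tracks a diversified index: $\alpha_t=\Lambda_t^\top a$ with $N\|a\|^2\le C$. Here $\mu=M^\top a$.
\item[(ii)] The path of $\alpha_t$ is that of a series drawn at random from the panel. Here $\EE(\mu\mu^\top\mid\GG)=K$.
\item[(iii)] The paths of $\alpha_t,\lambda_{1t},\dots,\lambda_{Nt}$ are i.i.d.\ centered Gaussian processes, independent of the factors, and $R\le N/2$.
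\end{enumerate}
In case (iii), the target's coefficients are independent of every loading. Given the factors, $M$ has the law of $ZK_0^{1/2}$, where $K_0=\EE(\mu\mu^\top\mid\GG)$ and $Z$ is $N\times R$ standard Gaussian. The claim follows because all singular values of $Z/\sqrt N$ lie within $\sqrt{R/N}+o_P(1)$ of one (Davidson and Szarek, 2001, Theorem II.13).

Let $\hat\gamma$ be a constant or a function of $X$, with $\hat\gamma\ge\gamma_0$ w.p.a.1, and set
\[
\hat k=\#\{j:\ d_j^2>\hat\gamma N\}.
\]

\begin{theorem}[Order for $C^0_{NT}(R,\hat k)$]
If Assumptions 1 and 2 hold and $\ell_{NT}\to_P0$, then
\begin{equation}\label{main}
C^0_{NT}(R,\hat k)=O_P(\hat\gamma\,\ell_{NT}).
\end{equation}
In particular, let Assumptions 1--3 hold, $\hat\gamma=O_P(1)$ and $R=\min(\lfloor N/2\rfloor,T)$.
\begin{description}
\item[(a)] If $\lambda_{it}=\lambda_i(t/T)$, where the $\lambda_i$ lie in a fixed H\"older ball of order $s>0$, the loss is $O_P(1/N+T^{-2s/(2s+1)})$.
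\item[(b)] If $\EE\|\lambda_{it}-\lambda_{it'}\|^2\le q|t-t'|$ for all $i,t,t'$, where $q\to0$, the loss is $O_P(1/N+1/T+\sqrt q)$.
\item[(c)] If the loadings are constant on each of $n=o(R)$ nonrandom intervals that partition the window, and the last has length $L\to\infty$, the loss is $O_P(1/L+n/R)$.
\end{description}
\end{theorem}

One forecast covers all three cases. It does not use $r$, $s$, $q$ or the break dates, and its only input is a bound on the noise level. Even that input can be dropped at the cost of a logarithm. The $PC_{p2}$ criterion of Bai and Ng (2002), minimized over all $k$, selects $\hat k$ with $\hat\gamma=\hat\sigma^2(1+R/N)\ln R$. It is covered by \eqref{main} whenever its variance estimate $\hat\sigma^2$ stays bounded away from zero and infinity.

Neither term in (a) can be improved. The term $1/N$ is the order of the conditional variance of a Gaussian factor given $x_T$ when the parameters are known. The other term is the pointwise rate with observed factors (Stone, 1980). Its two-point proof uses coefficients $\pm\psi$ for a bump function $\psi$, and these satisfy Assumption 2 (a) when $\lambda_i=1+(-1)^i\psi$. With a single series, that rate cannot be attained for all $s$ at once (Lepskii, 1990). Here the panel supplies the missing information on smoothness.

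We next drop Assumption 2. The coefficients may then be unrelated to the loadings, and the regression errors may be correlated with later factors.

\begin{assumption}(Smooth and nondegenerate drift) For a fixed integer $p\ge0$:
\begin{description}
\item[(a)] $\alpha_t=\alpha(t/T)$ and $\Lambda_t=\Lambda(t/T)$ are nonrandom. The derivatives of $\alpha$ and of the rows of $\Lambda$ of orders $0,\dots,p+1$ are uniformly bounded.
\item[(b)] $\Gamma=[\Lambda(1),\Lambda'(1),\dots,\Lambda^{(p)}(1)]$ satisfies $\Gamma^\top\Gamma/N\succeq cI$.
\item[(c)] $\EE(\varepsilon_{t+h}\mid\mathcal F_t)=0$ and $\EE(\varepsilon_{t+h}^2\mid\mathcal F_t)\le C$, where $\mathcal F_t=\sigma(f_{t'},\varepsilon_{t'}:t'\le t)$.
\end{description}
\end{assumption}

For $p=0$, part (b) is the usual strong factor condition. For $p\ge1$, it requires the loadings to move in new directions. Put $b=R/T$ and $u_t=(t-T)/R$. Let $G$ be the matrix with rows $(f_t^\top,u_tf_t^\top,\dots,u_t^pf_t^\top)$, and let $\Pi$ be the projector on its column space. Then $\Pi\iota_T$ holds the local polynomial weights based on the true factors. Define
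\begin{equation}\label{Dp}
a=\Gamma(\Gamma^\top\Gamma)^{-1}\big(\alpha(1)^\top,\dots,\alpha^{(p)}(1)^\top\big)^\top,\qquad
D_p=\alpha^{(p+1)}(1)-\Lambda^{(p+1)}(1)^\top a .
\end{equation}

\begin{theorem}[Extra components as local polynomials]
Let Assumptions 1, 3 and 4 hold, and let $b\to0$.
\begin{description}
\item[(a)] If $Rb^{2p+2}=O(1)$ and $\hat\gamma=O_P(1)$, then $C^0_{NT}(R,\hat k)=O_P(1/R)$. Hence the window $R=\min(N,\lfloor T^{(2p+2)/(2p+3)}\rfloor)$ gives the loss $O_P(1/N+T^{-(2p+2)/(2p+3)})$.
\item[(b)] Suppose that $R/N\to0$, $Rb^{2p}\to\infty$, and the derivatives of order $p+1$ are equicontinuous at one. Then
\begin{equation}\label{exp}
\hat y\big(R,(p+1)r\big)-\mu_T=\iota_T^\top\Pi\varepsilon-\frac{(p+1)!}{(2p+2)!}\,b^{p+1}D_p^\top f_T+o_P\big(R^{-1/2}+b^{p+1}\big),
\end{equation}
and $R\|\Pi\iota_T\|^2=(p+1)^2\|f_T\|^2+o_P(1)$.
\end{description}
\end{theorem}

Each additional block of $r$ components removes one order of bias. The remaining bias is not that of a local polynomial with observed factors, because $D_p$ replaces $\alpha^{(p+1)}(1)$. Only the drift of the target relative to the index $a^\top x_t$ matters.

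The case $p=0$ gives the exact bias of the usual $r$-component forecast. Suppose $\|D_0\|\ge c$ and the regression errors are i.i.d.\ standard normal and independent of the factors. Given the factors, the first term of \eqref{exp} is centered normal. With probability bounded away from zero, the two terms therefore have the same sign and their sum exceeds $c(R^{-1/2}+R/T)\ge cT^{-1/3}$ in absolute value. Thus no window sequence with $R/\min(N,T)\to0$ has loss $o_P(T^{-2/3})$ when $k=r$.

Finally, we turn to constants. Fix $\eta>0$ and $\nu>0$, and let $\hat\sigma^2=d^2_{\lceil R/2\rceil}/N$. In the spirit of Efron and Morris (1972), define the shrunken forecast $\tilde\omega^\top y$ by
\begin{equation}\label{shr}
\tilde\omega=\sum_{j:\ d_j^2>(1+\eta)N\hat\sigma^2}\frac{d_j^2-N\hat\sigma^2}{d_j^2+(\nu-1)N\hat\sigma^2}\,(v_j^\top\iota_T)\,v_j .
\end{equation}
For weights that are measurable with respect to $(\GG,X)$, the risk is
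\[
\mathcal R(\omega)=\EE\big((\omega^\top y-\mu_T)^2\mid\GG,X\big).
\]

\begin{assumption}(The target is as unstable as the panel)
\begin{description}
\item[(a)] The $e_t$ are Gaussian, $\tr(\Sigma_e)/N\to\sigma^2>0$, and $R/N\to0$.
\item[(b)] $(1-o_P(1))K\preceq\EE(\mu\mu^\top\mid\GG)\preceq(1+o_P(1))K$ and $\EE(\mu\varepsilon^\top\mid\GG)=0$. On the dates outside $J$, $\EE(\varepsilon\varepsilon^\top\mid\GG)=\nu\sigma^2I$ for a known $\nu$.
\item[(c)] $K_{tt}=O_P(1)$ for $t\in J$, $0<\ell_T\to_P0$, and $\ell_{NT}=O_P(\ell_T)$.
\end{description}
\end{assumption}

The first condition in (b) holds in cases (ii) and (iii) above, and $\nu=1$ when the target is as noisy as the average series. The last condition in (c) says that the final date is not much easier to estimate than the others.

\begin{theorem}[Optimality]\leavevmode
\begin{description}
\item[(a)] Fix any loadings and factors. Let the regression errors be i.i.d.\ standard normal and independent of $E$. For every forecast $\hat y$ based on $y$, $X$ and the true loadings and factors, there is a vector $a$ with $N\|a\|^2\le1$ such that, when $\alpha_t=\Lambda_t^\top a$,
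\[
\Pr\big((\hat y-\mu_T)^2\ge\ell_T\big)>0.15 .
\]
\item[(b)] If Assumptions 1 (a) and 5 hold, then
\[
1\le\frac{\mathcal R(\tilde\omega)}{\inf_\omega\mathcal R(\omega)}\le1+\frac{\eta}{\nu}+o_P(1).
\]
Consequently, the ratio tends to one in probability if $\eta\to0$ slowly enough.
\end{description}
\end{theorem}

By part (a), the order $\ell_{NT}$ in Theorem 1 is the best possible from the data in the window, for every sequence of panels with $\ell_{NT}=O(\ell_T)$. The infimum in part (b) covers every shorter rolling window, with estimated or true factors. In a centered Gaussian state space model for $\alpha_t$, it is the risk of the Kalman filter run over the window with the true factors and the true law of motion. The weights \eqref{shr} use neither. The procedure is as follows.

\begin{algorithm}\leavevmode
\begin{enumerate}
\item Form $X$ from the last $R=\min(\lfloor N/2\rfloor,T)$ dates.
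\item Keep all $\hat k$ components with $d_j^2>\hat\gamma N$, without capping their number.
\item Regress $y_{t+h}$ on these components and evaluate the fit at date $T$.
\end{enumerate}
For the optimal constant, take $R=o(N)$ and replace steps 2 and 3 by \eqref{shr}.
\end{algorithm}

\section{Analytical Illustrations}

The first design follows DGPs 1--6 of Djogbenou (2026), with a stationary factor and without the intercept. There is one factor, the errors are Gaussian, and
\[
\lambda_i(u)=\lambda_{i0}+2g(u),\qquad\alpha(u)=1+2g(u).
\]
Here $g(u)$ is $0$, $\mathbb I(u\ge1/2)$ or $u$. We condition on the $\lambda_{i0}$, which are i.i.d.\ uniform on $[0,1]$. The shortest vector with $\sum_ia_i=\sum_ia_i\lambda_{i0}=1$ satisfies $\alpha=\Lambda^\top a$ and $N\|a\|^2\to4$, so Assumption 2 holds. The loadings are piecewise linear with at most two pieces, and Lemma A.3 gives $\ell_{NT}=O_P(1/R)$. The algorithm therefore has the parametric loss $O_P(1/N+1/T)$ in all three cases. By contrast, one component and $g(u)=u$ give
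\[
D_0\to2-3\cdot\frac{5}{19/3}=-\frac7{19},
\]
so the $T^{-2/3}$ barrier applies. The effective drift even has the opposite sign to $\alpha'=2$.

In the second design, $h=r=1$, the $f_t$ are independent random signs, and all errors are independent standard normal. The coefficient and the loadings are independent Gaussian random walks with standard normal initial values and innovation variance $q=1/T$. Let $R/\sqrt T\to\infty$ and $R/N\to0$. This is case (iii), so Assumption 5 (a) and (b) hold with $\nu=1$.

To check part (c), note that $K_{tt}=O_P(1)$ and that $\ell_{NT}=O_P(\sqrt q)$ by Lemma A.3. With $L=\lceil\sqrt T\rceil$, the last $L$ innovations give
\[
(\iota_T-\omega)^\top K_0(\iota_T-\omega)\ge q\sum_{j=T-L+1}^T\Big(f_T-\sum_{t\ge j}\omega_tf_t\Big)^2\ge qL\big(1-\sqrt L\|\omega\|\big)_+^2 .
\]
Either $\|\omega\|^2\ge1/(4L)$ or the right side is at least $qL/4$. Hence $\ell_T\ge c\sqrt q$ w.p.a.1, as required.

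A rolling regression on the true factor with $n$ observations has risk
\[
\frac1n+q\,\frac{(n+1)(2n+1)}{6n}\ge2\sqrt{q/3}.
\]
An average of the $f_ty_{t+1}$ over the window, with weights proportional to $(1-\sqrt q)^{T-t}$, has variance and squared bias each equal to $(1+o(1))\sqrt q/2$. Let $\eta\to0$ slowly. By Theorem 3 (b), the risk of the feasible shrunken forecast is at most $\sqrt3/2+o_P(1)$ times that of the best rolling window with the factor observed.

\section{Conclusion}

The extra principal components created by unstable loadings record how the past should be weighted. For a target that is no more unstable than the panel, keeping them makes window selection unnecessary for the rate, and shrinking them can deliver the optimal constant. For other smooth targets, they remove bias as a local polynomial does. Three extensions remain open: serially dependent idiosyncratic errors, feedback from regression errors to factors when the number of components diverges, and drifting coefficients on regressors that do not load on the panel.

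\section*{Appendix A: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For the number $k$ of components in use, let $P$ and $\check P$ be the projectors on the first $k$ right and left singular vectors of $X$. Put $Q=I-P$, $\check Q=I-\check P$, $d_0=\infty$ and $d_{R+1}=0$. Since $\check PX=XP$ and $\|\check QX\|=d_{k+1}$,
\begin{equation}\label{id1}
MQ=\check QM-\check PE+EP,\qquad\|\check QM\|\le d_{k+1}+\|E\| .
\end{equation}
Let $V=[v_1,\dots,v_k]$, and let the subscript $J$ select the dates in $J$. If $\|P_{JJ}\|<1$, the fitted values on $J$ are
\[
\hat y_J=V_J(I-V_J^\top V_J)^{-1}V^\top y=(I-P_{JJ})^{-1}(Py)_J .
\]
Substituting $y=\mu+\varepsilon-\sum_{t\in J}\mu_t\iota_t$ gives
\begin{equation}\label{id2}
\hat y_J-\mu_J=(I-P_{JJ})^{-1}(P\varepsilon-Q\mu)_J .
\end{equation}
For $\tau>0$, let $H_\tau=M^\top M(M^\top M+\tau^2I)^{-1}$. Completing the square shows that
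\begin{equation}\label{var}
z^\top H_\tau z=\min_\omega\big\{\|\omega\|^2+\tau^{-2}\|M(z-\omega)\|^2\big\}.
\end{equation}
Define
\[
\Psi_\tau(z)=z^\top H_\tau z+\sum_t(H_\tau)_{tt}z_t^2+\frac{\tr H_\tau}{R}\big\{\|z\|^2+(\mathbf 1^\top z)^2\big\}.
\]
If $\tau^2\ge cN$, then $H_\tau\preceq CK(K+I)^{-1}$, and so $\Psi_\tau(\iota_t)\le C(\ell_t+\bar\ell)$.

We state three lemmas, then prove the theorems, and prove the lemmas last. Lemma A.2 is the main step. It controls the retained components at a single date without any gap between $d_k$ and $d_{k+1}$.

\begin{lemma}
Let $W$ be a random symmetric $R\times R$ matrix whose law is invariant under simultaneous permutations of rows and columns. Let $Y$ be a random $N\times R$ matrix with exchangeable columns. Suppose $\|W\|\le1$ and $\|Y\|\le1$. For nonrandom vectors $a$, $g$ and $z$, with $\chi(z)=R^{-1}\{\|z\|^2+(\mathbf 1^\top z)^2\}$,
\[
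\EE(a^\top Wz)^2\le C\Big\{(a^\top z)^2+\sum_ta_t^2z_t^2+\|a\|^2\chi(z)\Big\},\qquad
\EE(g^\top Yz)^2\le2\|g\|^2\chi(z),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}
Let Assumption 1 (a) hold. Let $\kappa$ and $\tau$ be nonrandom, with $\limsup\kappa/\tau<1$. Suppose that $\|E\|\le\kappa$ and $d_k\ge\tau$ w.p.a.1, where $k$ may be random. Let $(M,z)$ be independent of $E$, and let $W=\phi(E^\top E)$ for a nonrandom Borel function with $|\phi|\le1$, which may depend on $(N,T)$. Then
\[
\|PWz\|=O_P\big(\Psi_\tau(z)^{1/2}\big),\qquad
\|\check PEz\|=O_P\big((\sqrt R+\kappa^2/\tau)\,\Psi_\tau(z)^{1/2}\big).
\]
\end{lemma}

\begin{lemma}
Let Assumption 3 hold, let $p$ be fixed, and let $L\to\infty$ with $L\le R$.
\begin{enumerate}
\item For each integer $j\ge0$, $L^{-1}\sum_{t=T-L+1}^T((t-T)/L)^jf_tf_t^\top\to_P\int_{-1}^0u^j\,du\;I_r$.
\item Partition the window into $n$ nonrandom intervals, the last of length $L$. Let $\Lambda^0_t$ be a function of the loadings that is a polynomial in $t$ of degree at most $p$ on each interval. If $\EE\|\Lambda_t-\Lambda_t^0\|_F^2\le N\Delta^2$ for all $t$, then $\ell_{NT}=O_P(1/L+n/R+\Delta^2)$.
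\end{enumerate}
\end{lemma}

\subsection*{Proof of Theorem 1}

Apply Lemma A.2 with $\tau^2=\gamma_0N$, $\kappa=\theta\tau$, $W=I$ and $z=\iota_t$, where $t\in J$. It gives $\|P\iota_t\|^2=O_P(\ell_{NT})$ and $\|\check Pe_t\|^2=O_P(N\ell_{NT})$. Let $\omega$ attain the minimum in \eqref{ell}. Since $d_{\hat k+1}^2\le\hat\gamma N$, w.p.a.1,
\[
\|\check Qm_t\|\le\|m_t-M\omega\|+\|\check QM\|\,\|\omega\|\le(1+2\sqrt{\hat\gamma})\sqrt{N\ell_t}.
\]
Inserting these three bounds in \eqref{id1} yields
\begin{equation}\label{two}
\|P\iota_t\|^2=O_P(\ell_{NT}),\qquad N^{-1}\|MQ\iota_t\|^2=O_P(\hat\gamma\,\ell_{NT}),\qquad t\in J .
\end{equation}
So far only Assumption 1 has been used.

The projector $P$ is a function of $(M,E)$, and $E$ is independent of $(\GG,\mu,\varepsilon)$. By Assumption 2, w.p.a.1,
\[
\EE\big((\iota_t^\top P\varepsilon)^2\mid\GG,E\big)\le C\|P\iota_t\|^2,\qquad
\EE\big((\iota_t^\top Q\mu)^2\mid\GG,E\big)\le CN^{-1}\|MQ\iota_t\|^2 .
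\]
Also $\|P_{JJ}\|\le\sum_{t\in J}\|P\iota_t\|^2=o_P(1)$. The conditional Markov inequality and \eqref{id2} prove \eqref{main}.

For (a) and (b), cut the window into intervals of length $L$, counting back from $T$, so that $n\le2R/L$. In (a), take $L=\min(R,\lfloor T^{2s/(2s+1)}\rfloor)$ and use Taylor polynomials of degree $\lceil s\rceil-1$, for which $\Delta=C(L/T)^s$. In (b), take $L=\min(R,\lfloor q^{-1/2}\rfloor)$ and freeze the loadings at the start of each interval, for which $\Delta^2=qL$. In (c), $\Delta=0$. Lemma A.3 (2) gives the three rates. \qed

\subsection*{Proof of Theorem 2}

Put $\beta=\sqrt R\,b^{p+1}$. By Taylor's theorem, $M=M_0+M_1$, where
\[
M_0=\Gamma\big(\diag(1,b,\dots,b^p/p!)\otimes I_r\big)G^\top,\qquad
\|M_1\iota_t\|\le C\sqrt N\,b^{p+1}\|f_t\| .
\]
Thus $\|M_1\|_F=O_P(\sqrt N\beta)$ and $M(I-\Pi)=M_1(I-\Pi)$. By Lemma A.3 (1), $G^\top G/R$ has a positive definite limit. Hence, w.p.a.1, $\|\Pi\iota_t\|^2\le C\|f_t\|^2/R$ for all $t$.

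The vector $a$ in \eqref{Dp} satisfies $\|a\|\le C/\sqrt N$. The function $\alpha(u)-\Lambda(u)^\top a$ and its first $p$ derivatives vanish at one, and its next derivative is bounded. Therefore
\begin{equation}\label{rho}
\mu=M^\top a+\rho,\qquad|\rho_t|\le Cb^{p+1}\|f_t\|,\qquad\|\rho\|=O_P(\beta).
\end{equation}

Let $z$ be either $\varepsilon$ or $\sqrt R\,\iota_t$ with $t\in J$. We claim that
\begin{equation}\label{zz}
\|\Pi z\|=O_P(1),\quad\|M(I-\Pi)z\|=O_P(\sqrt N\beta),\quad
\Psi_\tau(z)=O_P(1)\ \text{ if }N\beta^2=O(\tau^2).
\end{equation}
First,
\[
\|G^\top z\|^2+\|z\|^2+(\mathbf 1^\top z)^2+\sum_t\|f_t\|^2z_t^2=O_P(R),\qquad\|M_1z\|=O_P(\sqrt N\beta).
\]
This is immediate for $\sqrt R\,\iota_t$. For $\varepsilon$ it follows by taking expectations, because Assumption 4 (c) makes summands at least $h$ dates apart uncorrelated. The first two claims in \eqref{zz} follow. Taking $\omega=\Pi z$ in \eqref{var} then gives $z^\top H_\tau z=O_P(1)$. In the same way, uniformly over all dates in the window,
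\[
(H_\tau)_{tt}\le\|\Pi\iota_t\|^2+2\tau^{-2}\big(\|M_1\iota_t\|^2+\|M_1\|^2\|\Pi\iota_t\|^2\big)\le O_P(1)\,\|f_t\|^2/R .
\]
This bounds the other two terms of $\Psi_\tau(z)$ and proves \eqref{zz}.

\subsubsection*{Proof of part (a)}

Here $\beta=O(1)$. The last display with $\tau^2=N$ gives $\ell_{NT}=O_P(1/R)$. Lemma A.2 with $\tau^2=\gamma_0N$ and \eqref{zz} give $\|P\varepsilon\|=O_P(1)$. For $t\in J$,
\[
|\iota_t^\top P\varepsilon|\le\|P\iota_t\|\,\|P\varepsilon\|,\qquad
|\iota_t^\top Q\mu|\le\|a\|\,\|MQ\iota_t\|+|\rho_t|+\|P\iota_t\|\,\|\rho\| .
\]
Both are $O_P(R^{-1/2})$ by \eqref{two} and \eqref{rho}. The result follows from \eqref{id2}.

\subsubsection*{Proof of part (b)}

Let $k=(p+1)r$, $\kappa^2=\gamma_0N$ and $\tau=c_1\sqrt{NR}\,b^p$. For a small constant $c_1$, w.p.a.1, $M_0$ has rank $k$ and its nonzero singular values exceed $2\tau$. The rate conditions give $\sqrt N(1+\beta)=o(\tau)$, and $\|X-M_0\|=O_P(\sqrt N(1+\beta))$. By Weyl's inequality, $d_k\ge\tau$ w.p.a.1 and $d_{k+1}=O_P(\sqrt N(1+\beta))$.

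Both $\|M_0Q\|$ and $\|\check QM_0\|$ are at most $d_{k+1}+\|X-M_0\|=o_P(\tau)$. The projector on the row space of $M_0$ is $\Pi$, and $a$ lies in its column space. Hence
\[
\|Q\Pi\|=o_P(1),\qquad\|\check Qa\|=o_P(N^{-1/2}).
\]
For $z$ as in \eqref{zz}, Lemma A.2 gives $\|Pz\|=O_P(1)$. It also gives $\|\check PEz\|=o_P(\sqrt N)$, because $R/N\to0$ and $\kappa/\tau\to0$. Now $P-\Pi=P(I-\Pi)-Q\Pi$, and $\|Pw\|\le\tau^{-1}\|\check PXw\|$ for every $w$. Therefore
\[
\|(P-\Pi)z\|\le\tau^{-1}\big\{\|M(I-\Pi)z\|+\|\check PEz\|+\|E\|\,\|\Pi z\|\big\}+\|Q\Pi\|\,\|\Pi z\|=o_P(1).
\]
From here on, $z=\sqrt R\,\iota_t$ with $t\in J$. Applying the last bound to both $z$ and $\varepsilon$, and using $z^\top P\varepsilon=(Pz)^\top P\varepsilon$, we obtain
\[
z^\top P\varepsilon=z^\top\Pi\varepsilon+o_P(1),\qquad z^\top Q\rho=z^\top(I-\Pi)\rho+o_P(\beta).
\]
By \eqref{id1}, the contribution of $M^\top a$ is
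\[
a^\top MQz=(\check Qa)^\top\check QMz-a^\top\check PEz+(E^\top a)^\top Pz .
\]
The first term is $o_P(1+\beta)$, since
\[
\|\check QMz\|\le\|M(I-\Pi)z\|+\|\check QM\|\,\|\Pi z\|=O_P(\sqrt N(1+\beta)).
\]
The second is $o_P(1)$. So is the third, since $\EE\|E^\top a\|^2\le CR/N$. Dividing by $\sqrt R$ gives
\begin{equation}\label{lin}
\iota_t^\top(P\varepsilon-Q\mu)=\iota_t^\top\Pi\varepsilon-\iota_t^\top(I-\Pi)\rho+o_P(R^{-1/2}+b^{p+1}),\qquad t\in J.
\end{equation}

It remains to evaluate the bias. Equicontinuity gives, uniformly over the window,
\[
\rho_t=\frac{(bu_t)^{p+1}}{(p+1)!}D_p^\top f_t+o(b^{p+1})\|f_t\| .
\]
Let $\pi$ be the monic Legendre polynomial of degree $p+1$ on $[-1,0]$, for which $\pi(0)=((p+1)!)^2/(2p+2)!$. The vector with entries $u_t^{p+1}D_p^\top f_t$ differs from the vector $\pi^*$ with entries $\pi(u_t)D_p^\top f_t$ by an element of the column space of $G$. Orthogonality and Lemma A.3 (1) give $G^\top\pi^*/R\to_P0$, so $\iota_t^\top\Pi\pi^*=o_P(1)$ for $t\in J$. Hence
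\[
\iota_t^\top(I-\Pi)\rho=b^{p+1}\Big\{\frac{\pi(0)}{(p+1)!}D_p^\top f_t+o_P(1)\Big\}.
\]
Since $\|P_{JJ}\|=O_P(1/R)$, equations \eqref{id2} and \eqref{lin} prove \eqref{exp}. Finally, the orthonormal Legendre polynomial of degree $j$ on $[-1,0]$ has square $2j+1$ at zero. Thus $R\|\Pi\iota_T\|^2=\sum_{j=0}^p(2j+1)\|f_T\|^2+o_P(1)$. \qed

\subsection*{Proof of Theorem 3}

\subsubsection*{Proof of part (a)}

We have $\ell_T=m_T^\top(MM^\top+NI)^{-1}m_T$, and may assume that it is positive. Take $a=(MM^\top+NI)^{-1}m_T/\sqrt{\ell_T}$. Then $\|M^\top a\|^2+N\|a\|^2=1$ and $m_T^\top a=\sqrt{\ell_T}$. Under $a$ and $-a$, the observed targets are Gaussian with identity covariance, and their means are at most $2$ apart. The law of $X$ is the same. By the Neyman--Pearson lemma,
\[
{\Pr}_{a}(\hat y\le0)+{\Pr}_{-a}(\hat y>0)\ge2\Phi(-1)>0.3,
\]
where $\Phi$ is the standard normal distribution function. On either event, the loss is at least $\ell_T$.

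\subsubsection*{Proof of part (b)}

Write $\iota=\iota_T$ and
\[
S=X^\top X/N,\quad B=K+\nu\sigma^2I,\quad\hat B=S+(\nu-1)\hat\sigma^2I,\quad W_0=E^\top E/N-\sigma^2I .
\]

First, we compare $\hat B$ with $B$. For a unit vector $w$, $Ew$ is $N(0,\Sigma_e)$. For $\epsilon\le1$, Bernstein's inequality bounds the probability that $|\|Ew\|^2-\tr\Sigma_e|>\epsilon N$ by $2e^{-c\epsilon^2N}$. A union bound over a $1/4$-net with at most $9^R$ points gives $\|W_0\|=o_P(1)$. Given $\GG$, the $R\times R$ matrix $B^{-1/2}M^\top E/\sqrt N$ has i.i.d.\ Gaussian columns with covariance at most $CI$, so its norm is $O_P(\sqrt R)$. Therefore
\[
\Xi=S-K-\sigma^2I=(M^\top E+E^\top M)/N+W_0
\]
satisfies $\|B^{-1/2}\Xi B^{-1/2}\|=o_P(1)$. It follows that $S$ lies between $(1\mp o_P(1))(K+\sigma^2I)$. The $\lceil R/2\rceil$th largest eigenvalue $\xi$ of $K$ obeys $\xi/(1+\xi)\le2\bar\ell\to_P0$. Hence $\hat\sigma^2\to_P\sigma^2$, and
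\begin{equation}\label{BB}
\hat B-B=\Xi+o_P(1)I,\qquad(1-o_P(1))B\preceq\hat B\preceq(1+o_P(1))B .
\end{equation}

Second, let $H=KB^{-1}$ and $\omega^*=H\iota$. Completing the square gives
\[
\mathcal R_0(\omega):=\nu\sigma^2\|\omega\|^2+(\iota-\omega)^\top K(\iota-\omega)=\mathcal R^*+\|B^{1/2}(\omega-\omega^*)\|^2,
\]
where $\mathcal R^*=\nu\sigma^2H_{TT}$ lies between constant multiples of $\ell_T$. Let $P$ be the projector on the components retained in \eqref{shr}. It commutes with $\hat B$, and $\tilde\omega=P(I-\nu\hat\sigma^2\hat B^{-1})\iota$. By \eqref{BB},
\begin{equation}\label{split}
\mathcal R_0(\tilde\omega)-\mathcal R^*=(1+o_P(1))\big\{\|\hat B^{1/2}(\tilde\omega-P\omega^*)\|^2+\|\hat B^{1/2}Q\omega^*\|^2\big\}.
\end{equation}

For the first term, put $z=\iota-\omega^*$. Then $Bz=\nu\sigma^2\iota$, $\|z\|\le1$, $z^\top Kz\le\mathcal R^*$ and $\|\omega^*\|^2\le H_{TT}$. Moreover,
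\[
\hat B^{1/2}(\tilde\omega-P\omega^*)=\hat B^{-1/2}P\big\{(\hat B-B)z+\nu(\sigma^2-\hat\sigma^2)\iota\big\}.
\]
By \eqref{BB}, the norm of this vector is at most
\[
O_P(1)\Big\{\frac{\|B^{-1/2}M^\top Ez\|}N+\frac{\|E^\top Mz\|}N+\|PW_0\iota\|\Big\}+o_P(1)\big\{\|P\iota\|+\|\omega^*\|\big\}.
\]
Given $\GG$, the two fractions have second moments at most $C\tr(H)/N\le C(R/N)\bar\ell$ and $C(R/N)z^\top Kz$. Both are $o_P(\ell_T)$. Choose a nonrandom $\delta\to0$ with $\|W_0\|\le\delta$ w.p.a.1. Apply Lemma A.2 with $\kappa^2=(1+\eta/4)\sigma^2N$ and $\tau^2=(1+\eta/2)\sigma^2N$. Taking $\phi=1$ gives $\|P\iota\|=O_P(\sqrt{\ell_T})$. Taking $\phi(x)$ to be $(x/N-\sigma^2)/\delta$, truncated to $[-1,1]$, gives $\|PW_0\iota\|=O_P(\delta\sqrt{\ell_T})$. The first term in \eqref{split} is therefore $o_P(\mathcal R^*)$.

For the second term, the eigenvalues of $\hat B$ on the range of $Q$ are at most $(\nu+\eta)\hat\sigma^2$. Since $H=I-\nu\sigma^2B^{-1}$ and $\|B^{-1}-\hat B^{-1}\|=o_P(1)$, we have $\|QHQ\|\le\eta/(\nu+\eta)+o_P(1)$. Hence
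\[
\|\hat B^{1/2}QH\iota\|^2\le(\nu+\eta)\hat\sigma^2\,\|QHQ\|\,H_{TT}\le(\eta/\nu+o_P(1))\,\mathcal R^* .
\]

Finally, let $\omega^\circ$ be $\omega$ with its entries in $J$ set to zero. Assumption 5 (b) gives $\mathcal R(\omega)=(1+o_P(1))\mathcal R_0(\omega^\circ)$ uniformly in $\omega$, so $\inf_\omega\mathcal R(\omega)\ge(1-o_P(1))\mathcal R^*$. The shrinkage factors in \eqref{shr} lie in $[0,1]$. For $t\in J$, Lemma A.2 thus gives $|\tilde\omega_t|\le\|P\iota_t\|\,\|P\iota\|=O_P(\ell_T)$. By the triangle inequality,
\[
\mathcal R_0(\tilde\omega^\circ)^{1/2}\le\mathcal R_0(\tilde\omega)^{1/2}+\sum_{t\in J}|\tilde\omega_t|B_{tt}^{1/2}=\mathcal R_0(\tilde\omega)^{1/2}+o_P(\sqrt{\ell_T}).
\]
Together with the bounds on \eqref{split}, this proves the result for fixed $\eta$. A diagonal argument gives the last statement. \qed

\subsection*{Proof of Lemma A.1}

If $\xi$ is an exchangeable vector with $\|\xi\|^2\le Rv$, every $|\EE\xi_i\xi_j|$ is at most $v$, and the off-diagonal values coincide. Hence
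\begin{equation}\label{ex}
\EE(w^\top\xi)^2\le v\big\{2\|w\|^2+(\mathbf 1^\top w)^2\big\}\quad\text{for every nonrandom }w.
\end{equation}
Taking $\xi=Y^\top g$ proves the second inequality.

For the first, suppose initially that $\mathbf 1^\top a=\mathbf 1^\top z=0$. By \eqref{ex}, the diagonal part $\sum_iW_{ii}a_iz_i$ has second moment at most $2\sum_ia_i^2z_i^2+(a^\top z)^2$. The off-diagonal part is $\sum_{i\ne j}c_{ij}W_{ij}$, where $c_{ij}=(a_iz_j+a_jz_i)/2$. Its row sums are $r_i=\sum_{j\ne i}c_{ij}=-a_iz_i$. The moment $\EE W_{ij}W_{i'j'}$ depends only on whether the two pairs share two, one or no indices. In absolute value it is at most $\EE W_{ij}^2\le1/(R-1)$. The sums of $c_{ij}c_{i'j'}$ over the three groups are
\[
S_2=2\sum_{i\ne j}c_{ij}^2,\qquad S_1=4\sum_ir_i^2-2S_2,\qquad S_0=\Big(\sum_ir_i\Big)^2-S_1-S_2 .
\]
Each is at most $C\|a\|^2\|z\|^2$ in absolute value. The off-diagonal part therefore has second moment at most $C\|a\|^2\|z\|^2/R$.

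In general, write $a=\bar a\mathbf 1+a^0$ and $z=\bar z\mathbf 1+z^0$, with $a^0$ and $z^0$ centered. We have $(\bar a\bar z\,\mathbf 1^\top W\mathbf 1)^2\le(R\bar a\bar z)^2\le\|a\|^2\chi(z)$. By \eqref{ex} with $\xi=W\mathbf 1$, each of the two cross terms has second moment at most $2\|a\|^2\|z\|^2/R$. The centered case applies to $a^{0\top}Wz^0$, and
\[
(a^{0\top}z^0)^2\le2(a^\top z)^2+2(R\bar a\bar z)^2,\qquad
\sum_i(a_i^0z_i^0)^2\le4\sum_ia_i^2z_i^2+\frac{12}R\|a\|^2\|z\|^2 .
\]
Adding the four terms completes the proof. \qed

\subsection*{Proof of Lemma A.2}

We expand the eigenvectors in a Neumann series, a device used by Eldridge, Belkin, and Wang (2018) and Cape, Tang, and Priebe (2019). A ridge factorization of the signal then takes the place of a rank or gap condition. Let
\[
\mathcal M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad\mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.
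\]
Let $\mathcal V$ have the $2k$ columns $(\check v_j,\pm v_j)/\sqrt2$, $j\le k$, where $\check v_j$ is the $j$th left singular vector of $X$. Then $(\mathcal M+\mathcal E)\mathcal V=\mathcal V\mathcal D$, where $\mathcal D$ is diagonal with entries $\pm d_j$, and $\mathcal V\mathcal V^\top=\diag(\check P,P)$. When $\|E\|\le\kappa<\tau\le d_k$, iterating $\mathcal V=\mathcal M\mathcal V\mathcal D^{-1}+\mathcal E\mathcal V\mathcal D^{-1}$ gives
\[
\mathcal V=\sum_{l\ge0}\mathcal E^l\mathcal M\mathcal V\mathcal D^{-l-1}.
\]
Put $\mathcal B=(\mathcal M^2+\tau^2I)^{1/2}$ and $\mathcal A=\mathcal B^{-1}\mathcal M$. Since $\|\mathcal M\mathcal V\mathcal D^{-1}\|=\|\mathcal V-\mathcal E\mathcal V\mathcal D^{-1}\|\le2$, we have $\|\mathcal B\mathcal V\mathcal D^{-1}\|^2\le4+1$. Writing $\mathcal M=\mathcal B\mathcal A$ in the transposed series yields, for every $\zeta$,
\begin{equation}\label{neu}
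\|\mathcal V^\top\zeta\|\le\sqrt5\sum_{l\ge0}\tau^{-l}\|\mathcal A\mathcal E^l\zeta\| .
\end{equation}
The right side does not involve $k$.

We have $\mathcal A^\top\mathcal A=\diag(\check H_\tau,H_\tau)$, where $\check H_\tau=MM^\top(MM^\top+\tau^2I)^{-1}$ has the same trace as $H_\tau$. Take $\zeta=(0,Wz)$ and let $\Omega=\{\|E\|\le\kappa\}$. Condition on $(M,z)$, which leaves the columns of $E$ exchangeable.

For even $l$, $\mathcal E^l\zeta=(0,(E^\top E)^{l/2}Wz)$. The matrix $\mathbb I_\Omega\kappa^{-l}(E^\top E)^{l/2}W$ is symmetric, has norm at most one, and has a permutation invariant law. Apply the first bound of Lemma A.1 to each row of $H_\tau^{1/2}$ and sum. For odd $l$, $\mathcal E^l\zeta=(E(E^\top E)^{(l-1)/2}Wz,0)$. Apply the second bound in the same way to the rows of $\check H_\tau^{1/2}$. In both cases,
\begin{equation}\label{mom}
\EE\big(\mathbb I_\Omega\|\mathcal A\mathcal E^l\zeta\|^2\mid M,z\big)\le C\kappa^{2l}\Psi_\tau(z),
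\end{equation}
with $C$ independent of $l$. Summing the geometric series in \eqref{neu} and applying the conditional Markov inequality proves the first claim.

For the second, take $\zeta=(Ez,0)=\mathcal E(0,z)$ in \eqref{neu}. By \eqref{mom} with $W=I$, the terms with $l\ge1$ sum to $O_P((\kappa^2/\tau)\Psi_\tau(z)^{1/2})$. The term with $l=0$ has conditional second moment $\|z\|^2\tr(\check H_\tau\Sigma_e)\le CR\,\Psi_\tau(z)$. \qed

\subsection*{Proof of Lemma A.3}

For part 1, stationarity lets us move date $T$ to zero. The ergodic theorem gives the case $j=0$, and summation by parts gives the others.

For part 2, let $M_0$ have columns $\Lambda_t^0f_t$ and put $M_1=M-M_0$. Assumption 3 gives $\EE\|M_1\iota_t\|^2\le N\Delta^2$. Let $\Pi_0$ be the projector on the row space of $M_0$, which has dimension at most $n(p+1)r$. Taking $\omega=\Pi_0\iota_t$ in \eqref{ell} and summing over $t$ gives
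\[
R\bar\ell\le n(p+1)r+N^{-1}\|M_1(I-\Pi_0)\|_F^2=O_P(n+R\Delta^2).
\]
For $t\in J$, let $\omega$ be the projection of $\iota_t$ on the span of the factors times polynomials of degree at most $p$, restricted to the last interval. Then $M_0(\iota_t-\omega)=0$, and part 1 gives $\|\omega\|^2=O_P(1/L)$. Since $\omega$ is supported on the last interval,
\[
\|M_1(\iota_t-\omega)\|\le\|M_1\iota_t\|+\Big(\sum_{t'>T-L}\|M_1\iota_{t'}\|^2\Big)^{1/2}\|\omega\|=O_P(\sqrt N\Delta).
\]
Hence $\ell_t=O_P(1/L+\Delta^2)$. \qed

\section*{References}
\small
\begin{description}
\item[] Agarwal, A., D. Shah, D. Shen, and D. Song (2021). On robustness of principal component regression. \emph{Journal of the American Statistical Association} 116, 1731--1745.
\item[] Alaoui, A., and M. W. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{Advances in Neural Information Processing Systems} 28.
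\item[] Bai, J., and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item[] Bai, J., and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.
\item[] Barthelm\'e, S., and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM Journal on Matrix Analysis and Applications} 42, 17--57.
\item[] Bates, B. J., M. Plagborg-M{\o}ller, J. H. Stock, and M. W. Watson (2013). Consistent factor estimation in dynamic factor models with structural instability. \emph{Journal of Econometrics} 177, 289--304.
\item[] Breitung, J., and S. Eickmeier (2011). Testing for structural breaks in dynamic factor models. \emph{Journal of Econometrics} 163, 71--84.
\item[] Cape, J., M. Tang, and C. E. Priebe (2019). Signal-plus-noise matrix models: Eigenvector deviations and fluctuations. \emph{Biometrika} 106, 243--250.
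\item[] Carriero, A., F. Huber, and D. Pettenuzzo (2026). Double descent and benign overfitting in macroeconomic forecasting. arXiv:2605.15358.
\item[] Davidson, K. R., and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.
\item[] Djogbenou, A. A. (2026). Rolling window selection in FAR models with structural instabilities. arXiv:2610.12025.
\item[] Efron, B., and C. Morris (1972). Empirical Bayes on vector observations: An extension of Stein's method. \emph{Biometrika} 59, 335--347.
\item[] Eldridge, J., M. Belkin, and Y. Wang (2018). Unperturbed: Spectral analysis beyond Davis--Kahan. \emph{Proceedings of Algorithmic Learning Theory}.
\item[] Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243, version of September 2026.
\item[] Inoue, A., L. Jin, and B. Rossi (2017). Rolling window selection for out-of-sample forecasting with time-varying parameters. \emph{Journal of Econometrics} 196, 55--67.
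\item[] Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
\item[] Liao, Y., X. Tong, W. Wang, and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.
\item[] Massacci, D., and G. Kapetanios (2021). Forecasting in factor augmented regressions under structural change. King's Business School Working Paper 2021/8.
\item[] Pesaran, M. H., and A. Timmermann (2007). Selection of estimation window in the presence of breaks. \emph{Journal of Econometrics} 137, 134--161.
\item[] Shen, D., P. Ding, J. Sekhon, and B. Yu (2023). Same root different leaves: Time series and cross-sectional methods in panel data. \emph{Econometrica} 91, 2125--2154.
\item[] Stock, J. H., and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.
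\item[] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.
\item[] Yamamoto, Y. (2013). Forecasting with non-spurious factors in U.S. macroeconomic time series. Hi-Stat Discussion Paper 280, Hitotsubashi University.
\end{description}

\end{document}
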